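\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{The Direction of Time in Nonlinear Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a stationary nonlinear Hawkes process, read backwards, is
again a Hawkes process. The reversed process may have its own link and its own
kernel. For smooth positive monotone links satisfying mild conditions at
infinity, and integrable kernels of bounded variation and arbitrary sign, this
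happens in exactly three cases: a uniform kernel with any link; an exponential
link with a kernel symmetric about a midpoint; and an exponential kernel with a
special inhibitory link, which we construct from a one-dimensional gas. In all
three cases the process is reversible. In every other case its law identifies
the direction of time, and every backward model has a strictly smaller
log-likelihood rate than the true one.
\end{abstract}

\section{Introduction}

A Hawkes model explains each event by the events before it. Its conditional
intensity is
\[
\varphi\Big(\sum_{x\in N,\ x<t}h(t-x)\Big),
\]
where the kernel $h$ describes excitation or inhibition and the link $\varphi$
converts the accumulated input into a rate. The same kind of model can be fitted
to the reflected process $RN$, where $(RN)(A):=N(-A)$. That fit explains each
event by the events after it. If both descriptions are exactly correct, no
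amount of data can choose between them.

We therefore ask for which pairs $(\varphi,h)$ the process $RN$ is a Hawkes
process with some pair $(\wt\varphi,\wt h)$. Irreversibility of $N$ does not
settle this question, since it excludes only the choice
$(\wt\varphi,\wt h)=(\varphi,h)$. An analyst who knows neither the link nor the
kernel has two free functions with which to fit the wrong direction.

We obtain three results. First, $RN$ has a Hawkes representation only if $N$ is
reversible, and the reversible models form three explicit families
(Theorem~\ref{thm:main}). Second, one of these families has unbounded memory.
Its kernel is exponential, and its link is the unique solution of a nonlinear
integral equation (Proposition~\ref{prop:gas}). Thus a strictly decaying
one-sided response can be fully compatible with time symmetry. Third, outside
the three families the true model has a strictly larger log-likelihood rate than
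every backward model (Corollary~\ref{cor:likelihood}). The classification
requires no contraction condition and no moment condition on the kernel.

Nonlinear Hawkes processes have no cluster representation in general. We work
instead with the law of the process in a window given everything outside it,
which can be computed from either direction. The decisive step brings two events
together. The first-order behaviour of the forward formula then depends on their
past, and that of the backward formula essentially on their future. Agreement
forces the derivative of the input to be a function of the input itself, which
makes the kernel exponential on its support.

\subsection{Relation to the literature}

Our starting point is the work of Kresin, Tang, Baeumer and Wang \cite{KTBW}.
They show that second-order structure cannot orient a Poisson cluster process,
and that the imaginary bispectrum separates many linear Hawkes processes from
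reversible ones. They find that it vanishes for the uniform kernel, and do not
decide whether that process is reversible. It is, and it belongs to the first of
our three families. Cordi, Challet and Muni Toke \cite{CCM} compare forward and
backward fits numerically. They report that flexible kernels can give acceptable
fits in both directions. Theorem~\ref{thm:main} identifies when this ambiguity is
exact.

For time series, the corresponding results concern Gaussian exceptions: see Weiss
\cite{Weiss} for reversibility and Peters et al.\ \cite{PJGS} for the existence
of a backward ARMA representation. A short list of exceptions to identifiability
of direction also appears in the bivariate causal models of Zhang and
Hyv\"arinen \cite{ZH}. Petrillo \cite{Petrillo} studies a different equivalence,
between linear Hawkes and Cox processes.

Stewart and Sahani \cite{SS} construct point-process samplers with a finite
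memory window and characterize reversibility within their construction. Our
first two families can be written as such samplers, so we claim no novelty for
their reversibility, although we include a short proof. The exponential pair
potential behind the third family goes back to Kac \cite{Kac}; see \cite{Newman}
for the repulsive case and \cite{Mayer} for transfer operators of the kind used
below. Our contributions are the necessity of the three families when both links
are unknown, and the realization of the gas as a Hawkes process with a monotone
link.

\section{Energies of forward and backward representations}\label{sec:energy}

This section fixes the model class and reduces the problem to an identity between
two functions of a finite configuration.

Configurations are counting measures on $\R$. We write $|\xi|$ for the number of
points of $\xi$ and $-\xi$ for its reflection. The measure $d\xi$ on finite
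configurations is $dx_1\cdots dx_n/n!$ on those with $n$ points, with unit mass
at the empty configuration.

A \emph{kernel} is a right-continuous integrable function $h\not\equiv0$ of
bounded variation that vanishes on $(-\infty,0)$. Let $I_h$ be the smallest of the
sets $[0,\infty)$, $(-\infty,0]$ and $\R$ that contains its values, and put
\[
X_\omega(t):=\sum_{x\in\omega,\ x<t}h(t-x),\qquad
h_K(t):=\sup_{|x|\le K}|h(t-x)|.
\]
The function $h_K$ is bounded and integrable, because $h_K(t)$ is at most $|h(t)|$
plus the variation of $h$ on $[t-K,t+K]$. Hence $X_N$ is a.s.\ locally bounded
whenever $N$ is stationary with finite intensity.

A \emph{link} is a strictly monotone $C^2$ function $\varphi:I_h\to(0,\infty)$. We
write $\psi:=\log\varphi$. The pair $(\varphi,h)$ is \emph{admissible} if the link
is of one of two types:
\begin{itemize}
\item[(E)] $\psi$ is affine;
\item[(L)] $\varphi$ and $\psi$ are Lipschitz, and $\psi''(x)\ne0$ for all
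$x\in I_h$ with $|x|$ sufficiently large.
\end{itemize}
Type (L) includes the linear link $\nu+x$ with $h\ge0$. It also includes the
softplus and logistic links, with or without an added baseline, for kernels of
any sign. For $\kappa\ne0$, the pair $(\varphi(\cdot/\kappa),\kappa h)$ gives the
same intensity as $(\varphi,h)$; we call it a \emph{rescaling}.

A \emph{Hawkes process with pair $(\varphi,h)$} is a simple stationary point
process $N$ of finite intensity whose conditional intensity, given its own past,
is $\varphi(X_N(t))$. Equivalently \cite{Jacod}, \cite[Section~7.2]{DVJ}, for
$s<T$ the conditional density of $N$ on $(s,T]$, given its restriction $\omega$ to
$(-\infty,s]$, is
\begin{equation}\label{eq:lik}
\prod_{x\in\xi}\varphi(X_{\omega+\xi}(x))\,
\exp\Big\{-\int_s^T\varphi(X_{\omega+\xi}(t))\,dt\Big\}.
\end{equation}
Such a process exists, for example, if $\varphi$ is bounded and Lipschitz and
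$\int t|h(t)|\,dt<\infty$ \cite[Theorem~2]{BM}. It is \emph{reversible} if
$N\stackrel d=RN$.

Define the \emph{energy} of a finite configuration $\xi$ in a background $\omega$
by
\begin{align*}
H(\xi\mid\omega):={}&\sum_{x\in\xi}\psi(X_{\omega+\xi}(x))
+\sum_{y\in\omega}\{\psi(X_{\omega+\xi}(y))-\psi(X_\omega(y))\}\\
&-\int_\R\{\varphi(X_{\omega+\xi}(t))-\varphi(X_\omega(t))\}\,dt .
\end{align*}
In the empty background this is
\[
H(\xi):=\sum_{x\in\xi}\psi(X_\xi(x))-\int_\R\{\varphi(X_\xi(t))-\varphi(0)\}\,dt .
\]
We extend $H$ to multiple points by ordering the copies and letting each act on
the later ones through $h(0)$. For a second pair $(\wt\varphi,\wt h)$, let
$\wt H(\xi\mid\omega)$ and $\wt H(\xi)$ be the backward energies. They are obtained
by replacing $\varphi$, $\psi$ and $X$ with $\wt\varphi$, $\wt\psi$ and
\[
Y_\omega(t):=\sum_{x\in\omega,\ x>t}\wt h(x-t).
\]
We call $N$ \emph{two-way} if $N$ and $RN$ are Hawkes processes with admissible
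pairs, which we always denote by $(\varphi,h)$ and $(\wt\varphi,\wt h)$.

\begin{lem}[The two energies agree]\label{lem:energy}
Let $N$ be two-way.
\begin{itemize}
\item[(a)] Almost surely, $H(\xi\mid N)=\wt H(\xi\mid N)$ for a.e.\ finite $\xi$.
\item[(b)] If $\varphi$ is of type (L), then $\wt\varphi$ is Lipschitz and
\begin{equation}\label{eq:HH}
H(\xi)=\wt H(\xi)
\end{equation}
for every finite $\xi$, multiple points allowed, whose nonzero interpoint
distances are continuity points of both kernels.
\end{itemize}
\end{lem}

\begin{lem}[A converse for bounded memory]\label{lem:converse}
Let $N$ be a Hawkes process with an admissible pair, and suppose that $h$ vanishes
outside $[0,b]$. If $H(\xi)=H(-\xi)$ for a.e.\ $\xi$, then $N$ is reversible.
\end{lem}

\section{A reversible family with exponential kernel}

Let $h(t)=e^{-\beta t}$ for $t\ge0$, with $\beta>0$. For a positive Lipschitz
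function $\varphi$ on $[0,\infty)$, put
\begin{equation}\label{eq:uF}
u(x):=\exp\int_0^x\frac{\varphi(y)-\varphi(0)}{\beta y}\,dy,\qquad
F(x):=\log\frac{\varphi(x)u(x)}{u(x+1)} .
\end{equation}
Between events $X'=-\beta X$, so $\frac{d}{dt}\log u(X)=\varphi(0)-\varphi(X)$. At
an event, $X$ increases by one. The integral in the energy therefore telescopes:
\begin{equation}\label{eq:telescope}
H(\xi)=\sum_{x\in\xi}F(X_\xi(x)).
\end{equation}
The function $F$ is affine, say $F(x)=\log z-cx$, exactly when
\begin{equation}\label{eq:gas}
\log\varphi(x)=\log z-cx+\int_x^{x+1}\frac{\varphi(y)-\varphi(0)}{\beta y}\,dy,
\qquad x\ge0 .
\end{equation}
In that case
\[
H(\xi)=|\xi|\log z-cU(\xi),\qquad U(\xi):=\sum_{i<j}e^{-\beta|x_i-x_j|}.
\]
This is the log-weight of a gas with activity $z$ and pair potential
$ce^{-\beta|t|}$, and it has no preferred direction. The next result shows that
the gas is generated by an admissible link.

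\begin{prop}[Gas links]\label{prop:gas}
Let $z,\beta>0$.
\begin{itemize}
\item[(a)] If $c\le0$, then \eqref{eq:gas} has no positive strictly monotone
Lipschitz solution.
\item[(b)] If $c>0$, it has exactly one positive Lipschitz solution
$\varphi_{z,c,\beta}$. This solution is a strictly decreasing link of type (L),
and $\varphi_{z,c,\beta}(x)\le ze^{-cx}$.
\item[(c)] A Hawkes process with link $\varphi_{z,c,\beta}$ and kernel
$e^{-\beta t}$ exists, and every such process is reversible.
\end{itemize}
\end{prop}

\section{Classification and likelihood separation}

We first classify the two-way processes and then draw the statistical
consequence.

\subsection{The three exceptional families}

\begin{thm}[Identifiability of the direction of time]\label{thm:main}
Let $N$ be a Hawkes process with admissible pair $(\varphi,h)$. The following are
equivalent.
\begin{itemize}
\item[(a)] $RN$ is a Hawkes process with some admissible pair.
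\item[(b)] $N$ is reversible.
\item[(c)] After a rescaling, one of the following holds:
\begin{itemize}
\item[(i)] $h=\1_{[0,b)}$ for some $b>0$;
\item[(ii)] $\varphi(x)=\nu e^x$ and $h(t)=h(b-t)$ for a.e.\ $t\in\R$, for some
$\nu,b>0$;
\item[(iii)] $h(t)=e^{-\beta t}$ for $t\ge0$ and $\varphi=\varphi_{z,c,\beta}$, for
some $z,c,\beta>0$.
\end{itemize}
\end{itemize}
\end{thm}

Each family contains stationary processes. By the existence result quoted in
Section~\ref{sec:energy}, one may take a logistic link in (i) and any symmetric
$h\le0$ in (ii).

Necessity rests on three lemmas, which are proved in the appendix. In each of
them $N$ is two-way.

\begin{lem}[Two exponential links]\label{lem:exp}
If both links are of type (E), then $h(t)=h(b-t)$ a.e.\ for some $b>0$.
\end{lem}

For the other two lemmas, put $a:=h(0)$ and $b:=\sup\{t:h(t)\ne0\}\in(0,\infty]$.

\begin{lem}[Jumps of the kernels]\label{lem:jumps}
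Let $\varphi$ be of type (L). Then $a\ne0$, and one of the following holds.
\begin{itemize}
\item[(C)] Both kernels are continuous on $(0,\infty)$.
\item[(J)] $b<\infty$, the only discontinuity of each kernel in $(0,\infty)$ is at
$b$, and $\wt h=\kappa h(b-\cdot)$ a.e.\ for some $\kappa\ne0$. Moreover,
\begin{equation}\label{eq:endjump}
\psi(h(b-))-\psi(0)=\wt\psi(\wt h(b-))-\wt\psi(0).
\end{equation}
\end{itemize}
\end{lem}

\begin{lem}[Collision of two events]\label{lem:collision}
If $\varphi$ is of type (L), then $h(t)=ae^{-\beta t}\1_{[0,b)}(t)$ for some
$\beta\in\R$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (a).

\emph{(c) implies (b).} Case (iii) is Proposition~\ref{prop:gas}. In cases (i) and
(ii) we have $X_{-\xi}(t)=X_\xi(b-t)$ for a.e.\ $t$, so the integral in $H$ is
invariant under reflection. In case (ii), the sum in $H$ equals
$|\xi|\log\nu+\sum_{i<j}h(|x_i-x_j|)$, which is also invariant. In case (i), for
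a.e.\ $\xi$ the path $X_\xi$ moves by unit steps, starting and ending at zero. The
sum for $\xi$ contains $\psi(r)$ once for each step from $r$ to $r+1$. The sum for
$-\xi$ contains it once for each step from $r+1$ to $r$. These two numbers are
equal. Lemma~\ref{lem:converse} now applies in both cases.

\emph{(a) implies (c).} If both links are of type (E), use Lemma~\ref{lem:exp}.
Otherwise we show that \emph{both} pairs satisfy (c). We may thus exchange $N$ and
$RN$ and assume that $\varphi$ is of type (L). Both links are then Lipschitz by
Lemma~\ref{lem:energy}. By Lemmas~\ref{lem:jumps} and~\ref{lem:collision}, we may
rescale so that $h(t)=e^{-\beta t}\1_{[0,b)}(t)$.

Suppose that $b<\infty$. Then (J) holds, and we rescale so that
$\wt h=h(b-\cdot)$ a.e. For $T\ge b$, formula \eqref{eq:lik} gives
\[
\PP\{N((0,T])=0\}=\PP\{N((0,b])=0\}\,e^{-\varphi(0)(T-b)}>0 .
\]
The process $RN$ has the same void probabilities, so $\varphi(0)=\wt\varphi(0)$.
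With $a':=e^{-\beta b}$, equation \eqref{eq:endjump} becomes
$\varphi(a')=\wt\varphi(1)$. In particular, the two links are monotone in the same
direction. If $\beta\ne0$, then
\[
\varphi(y)-\wt\varphi(y)=\{\varphi(y)-\varphi(a')\}+\{\wt\varphi(1)-\wt\varphi(y)\}
\]
has a fixed nonzero sign for $y$ strictly between $a'$ and $1$. But
$H(\delta_0)=\wt H(\delta_0)$ says that
$\int_0^b\{\varphi(h(t))-\wt\varphi(h(t))\}\,dt=0$. Hence $\beta=0$, and both pairs
are in case (i).

Suppose that $b=\infty$. Then $\beta>0$ and (C) holds. We claim that $\wt h$ is
also exponential. If $\wt\varphi$ is of type (L), this follows from (C) and
Lemma~\ref{lem:collision} applied to $RN$. Otherwise rescale so that
$\wt\varphi(x)=\wt\nu e^x$. Subtracting \eqref{eq:HH} for $k\delta_0$ from
\eqref{eq:HH} for $k\delta_0+\delta_\ell$, with $\ell>0$, gives
\[
\psi(ke^{-\beta\ell})=k\wt h(\ell)+O(1),\qquad k\to\infty .
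\]
The function $\psi'$ is bounded and eventually monotone, so it has a limit
$\gamma$ at infinity. Thus $\wt h(\ell)=\gamma e^{-\beta\ell}$, proving the claim.

Rescale so that $\wt h(t)=e^{-\tilde\beta t}$, and define $F,\wt F\in C^1[0,\infty)$
by \eqref{eq:uF}. Fix a finite $\eta\subset(-\infty,0)$ and take $\ell$ so large
that $\eta\subset(-\ell,0)$. In \eqref{eq:HH}, take the mixed difference with
respect to adding $\delta_{-\ell}$ and $\delta_0$ to $\eta$. By
\eqref{eq:telescope},
\[
F(x+e^{-\beta\ell})-F(x)=\wt F(y_\ell+e^{-\tilde\beta\ell})-\wt F(y_\ell),
\qquad x:=X_\eta(0),\quad y_\ell:=Y_\eta(-\ell).
\]
Every $x\ge0$ arises in this way, and $y_\ell\to0$ as $\ell\to\infty$. If
$\beta\le\tilde\beta$, multiplying by $e^{\beta\ell}$ and passing to the limit gives
\[
F'(x)=\wt F'(0)\,\1_{\{\beta=\tilde\beta\}},\qquad x\ge0 .
\]
The symmetric statement holds if $\tilde\beta\le\beta$. By
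Proposition~\ref{prop:gas}(a), neither $F$ nor $\wt F$ is constant. Hence
$\beta=\tilde\beta$ and both functions are affine. Parts (a) and (b) of that
proposition place both pairs in case (iii).
\end{proof}

The linear link is neither exponential nor bounded, so only case (i) is available
to it.

\begin{cor}[Linear processes]
A subcritical linear Hawkes process with a kernel that is constant on $[0,b)$ and
zero elsewhere is reversible. For every other nonnegative kernel, its reflection
is not a Hawkes process with any admissible pair, linear or nonlinear.
\end{cor}

\subsection{Forward and backward likelihoods}

For a stationary process $M$ with $\E[M((0,1])^2]<\infty$ and an admissible pair,
define the log-likelihood rate
\[
L(M;\varphi,h):=\E\Big[\sum_{x\in M\cap(0,1]}\psi(X_M(x))
-\int_0^1\varphi(X_M(t))\,dt\Big]\in[-\infty,\infty).
\]
The sum is integrable by the Cauchy--Schwarz inequality, since $\psi$ is Lipschitz
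and $\sum_k\sup_{[k-1,k+1]}|h|<\infty$. If $M$ is ergodic, $L$ is the a.s.\ limit of
$T^{-1}$ times the logarithm of \eqref{eq:lik} on $(0,T]$.

\begin{cor}[Every backward model loses]\label{cor:likelihood}
Let $N$ be as in Theorem~\ref{thm:main}, with $\E[N((0,1])^2]<\infty$, and suppose
that (c) fails. Then
\[
L(RN;\wt\varphi,\wt h)<L(N;\varphi,h)
\qquad\text{for every admissible }(\wt\varphi,\wt h).
\]
\end{cor}

\section{Discussion}

Within the admissible class, freedom to choose a new link and a new kernel never
produces an exact backward description of an irreversible process. Evidence of
time asymmetry, such as a nonzero imaginary bispectrum \cite{KTBW}, therefore has
a stronger meaning than the rejection of reversibility. It implies that at most
one direction admits a Hawkes description. In the three exceptional families, no
statistic of any order can find the direction.

Positivity of the link cannot be dropped. Take $\varphi(x)=\max(1+x,0)$, and let
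$h$ equal $-2$ on $[0,1)$, take any values in $[0,1]$ on $[1,2)$, and vanish
afterwards. Events are then at least one unit apart, and the intensity depends
only on the time since the last one. The process is a renewal process and is
therefore reversible. We have not classified such links, and we treat only one
type of event. Corollary~\ref{cor:likelihood} is a population statement. It gives
no lower bound on the likelihood gap, and hence none on the accuracy attainable
from a finite record.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:energy}}

Fix an integer $K\ge1$. Let $N_K$ and $\omega_K$ be the restrictions of $N$ to
$(-K,K]$ and to its complement. For $T>K$, let $\mathcal G_T$ be generated by the
points of $\omega_K$ up to time $T$. Let $H_T(\xi\mid\omega_K)$ be the energy with
its second sum and its integral restricted to $(-\infty,T]$. By \eqref{eq:lik}, for
every Borel set $A$ of $n$-point configurations in $(-K,K]$,
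\[
\PP(N_K\in A\mid\mathcal G_T)
=\PP(N_K=0\mid\mathcal G_T)\int_Ae^{H_T(\xi\mid\omega_K)}\,d\xi .
\]
For these configurations, $|X_\xi|\le nh_K$. The terms of the second sum are
therefore bounded by a constant times $h_K(y)$. The integrand is bounded by an
a.s.\ finite constant times $\{1+\varphi(X_N(t))\}h_K(t)$, for links of either type.
Since $N$ has finite intensity, both $\sum_{y\in N}h_K(y)$ and
$\int\varphi(X_N)h_K$ have finite mean. Thus $H_T\to H$ boundedly and uniformly on
$A$, almost surely.

By martingale convergence, the law of $N_K$ given $\omega_K$ has density
$\PP(N_K=0\mid\omega_K)e^{H(\xi\mid\omega_K)}$. The prefactor is positive because
the density integrates to one. The same argument for $RN$ gives the same formula
with $\wt H$. Hence, almost surely,
\begin{equation}\label{eq:window}
H(\xi\mid\omega_K)=\wt H(\xi\mid\omega_K)
\quad\text{for all $K$ and a.e.\ }\xi\subset(-K,K].
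\end{equation}
Now $H(\xi\mid N)=H(\xi+N_K\mid\omega_K)-H(N_K\mid\omega_K)$, and likewise for
$\wt H$. Since $N_K$ has a conditional density, Fubini's theorem gives (a).

For (b), only a backward link of type (E) could fail to be Lipschitz. Rescale it
to $\wt\nu e^x$. If $\wt h$ is positive somewhere, then $\wt h\ge\eps>0$ on some
interval $(s,s+2r)$. For $n$ points in $(0,r)$ we have $Y_\xi\ge n\eps$ on
$(-s-r,-s)$. Using $e^y-1\ge y$ elsewhere, we obtain
\[
\wt H(\xi\mid N)\le O(n^2)-Ce^{n\eps},\qquad C>0,
\]
uniformly over such $\xi$. On the other hand, $H(\xi\mid N)=O(n^2)$ because
$\varphi$ and $\psi$ are Lipschitz. This contradicts (a). So $\wt h\le0$, and
$\wt\varphi$ is Lipschitz on its domain $(-\infty,0]$.

Let $K\to\infty$ in \eqref{eq:window}, for one fixed realization. Then
$X_{\omega_K}$ and $Y_{\omega_K}$ tend to zero pointwise. The Lipschitz bounds and
dominated convergence give \eqref{eq:HH} for a.e.\ $\xi$. The integral terms of $H$
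and $\wt H$ are continuous in the positions of the points, by continuity of
translation in $L^1$. The sums are continuous at the configurations described in
(b), so the identity extends to them. \qed

\subsection{Proof of Lemma~\ref{lem:converse}}

Call a gap between consecutive events long if it exceeds $b$. By Poincar\'e
recurrence, a.s.\ long gaps either occur infinitely often in both directions or
never occur. The second alternative is thus determined, up to a null set, by the
past of time $0$. By \eqref{eq:lik}, the interval $(0,2b]$ is empty with positive
conditional probability whatever the past. So the second alternative has
probability zero.

The long gaps split $N$ into finite blocks. At time $b$ after the end of a block,
the process restarts from the empty state. Hence $N$ is a stationary regenerative
process with independent gaps and blocks. Each long gap is $b$ plus an exponential
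variable of rate $\varphi(0)$. A block $0=x_1<\dots<x_n$, with spacings at most
$b$, has density
\[
\varphi(0)^{-1}\exp\{H(\xi)-\varphi(0)(x_n+b)\}.
\]
By hypothesis, this density is unchanged when the spacings are listed in reverse
order. The laws of the gaps and blocks determine the stationary law, so
$N\stackrel d=RN$. \qed

\subsection{Proof of Proposition~\ref{prop:gas}}

For a Lipschitz solution, $D(y):=\{\varphi(y)-\varphi(0)\}/(\beta y)$ is bounded. So
\eqref{eq:gas} gives $\psi(x)=-cx+O(1)$. If $c<0$, this contradicts the Lipschitz
property. If $c=0$, then $\varphi$ is bounded, $D(y)\to0$, and
$\psi(\infty)-\psi(0)=-\int_0^1D$. For a strictly monotone $\varphi$, the two sides
have opposite signs. This proves (a). From now on $c>0$.

\emph{Step 1: a symmetric semigroup.} For $\xi\subset(0,t]$, put
$A(\xi):=\sum_{s\in\xi}e^{-\beta s}$ and $B_t(\xi):=\sum_{s\in\xi}e^{-\beta(t-s)}$.
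For $x\ge0$, define
\[
Q_tf(x):=\int_{\xi\subset(0,t]}z^{|\xi|}e^{-cU(\xi)-cxA(\xi)}
f\big(xe^{-\beta t}+B_t(\xi)\big)\,d\xi .
\]
Then $e^{-zt}Q_t$ is the semigroup of a Poisson shot noise of rate $z$ that is
killed with probability $1-e^{-cx}$ when it jumps from $x$. Thus $Q_t$ preserves
bounded continuous functions, $Q_t1\ge1$ is nondecreasing in $t$, and the
generator of $Q_t$ is
\[
\mathcal Af(x)=-\beta xf'(x)+ze^{-cx}f(x+1).
\]
Reflection of $(0,t]$ preserves $U$ and exchanges $A$ with $B_t$. With
$k_y(x):=e^{-cxy}$, it follows that $Q_tk_y(x)=Q_tk_x(y)$. Consequently, for a
finite measure $\mu$ on $[0,\infty)$,
\begin{equation}\label{eq:dual}
\mu Q_t=e^{pt}\mu\quad\Longrightarrow\quad Q_tv=e^{pt}v,
\qquad v(x):=\int e^{-cxy}\mu(dy).
\end{equation}

\emph{Step 2: existence.} We use the usual fixed-point construction of
quasi-stationary laws; compare \cite{CMS}. For $f(x)=e^x$ there is $C\ge1$ with
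$\mathcal Af\le(ze-\beta x)e^x\le C-f$. The shot noise started from a fixed point
has all exponential moments, so Dynkin's formula gives
\[
Q_tf\le e^{-t}f+C(1-e^{-t})Q_t1 .
\]
The probability measures with $\mu(f)\le C$ form a nonempty, convex, weakly compact
set. By the last inequality, this set is invariant under the continuous maps
$\mu\mapsto\mu Q_t/\mu(Q_t1)$. By the Schauder--Tychonoff theorem, their
fixed-point sets for $t=2^{-n}$ are nonempty. These sets are compact and nested,
so they have a common element $\mu$. There is then a number $p$ such that
$\mu Q_t=e^{pt}\mu$ for dyadic $t$, and by continuity for all $t$. Also
$\mu\ne\delta_0$, since $\mu Q_t$ charges $(0,\infty)$.

Let $u_*(x):=\int e^{-cxy}\mu(dy)$, which is analytic on $(-1/c,\infty)$. By
\eqref{eq:dual}, $\mathcal Au_*=pu_*$. We may therefore define
\begin{equation}\label{eq:gaslink}
\varphi(x):=ze^{-cx}\frac{u_*(x+1)}{u_*(x)}=p-\beta c\,x\,m(x),
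\qquad m:=-\frac{u_*'}{cu_*}.
\end{equation}
The second expression shows that $\varphi(0)=p$ and that $u_*$ is the function $u$
of \eqref{eq:uF}. The first then gives \eqref{eq:gas} and
$0<\varphi(x)\le ze^{-cx}$.

\emph{Step 3: the solution is a decreasing link of type (L).} The function $m$ is
positive, and it is nonincreasing because $u_*$ is log-convex. By
\eqref{eq:gaslink}, it tends to zero. We have
\[
\psi'=c\sigma,\qquad \sigma(x):=m(x)-m(x+1)-1 .
\]
So $\psi$ and $\varphi$ are Lipschitz, and $\varphi'(x)=O(e^{-cx})$.
Differentiating $m(x)=\{p-\varphi(x)\}/(\beta cx)$ gives
\[
\psi''(x)=-\frac p\beta\Big\{\frac1{x^2}-\frac1{(x+1)^2}\Big\}+O(e^{-cx}),
\]
which is negative for large $x$.

The analytic function $\sigma$ tends to $-1$, so it has finitely many zeros in
$[0,\infty)$. For strict monotonicity it suffices to show that $\sigma\le0$.
Suppose not, and let $(x_1,x_2)$ be the rightmost component of
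$\{x>0:\sigma(x)>0\}$. The function $g(x):=xm(x)$ has derivative
$-\varphi\sigma/\beta$. It is therefore strictly decreasing on $[x_1,x_2]$ and
nondecreasing on $[x_2,\infty)$. Since $g(0)=0\le g$, we have $x_1>0$. Hence
\[
x\sigma(x)=g(x)-\frac{x}{x+1}\,g(x+1)-x
\]
vanishes at both $x_1$ and $x_2$. If $x_1+1\ge x_2$, the right side is strictly
decreasing on $[x_1,x_2]$, which is impossible. If $x_1+1<x_2$, then
$g(x_1+1)<g(x_1)$ and $g(x_2+1)\ge g(x_2)$. Substituting these inequalities gives
$m(x_1)<x_1+1$ and $m(x_2)\ge x_2+1$. This is impossible because $m$ is
nonincreasing.

\emph{Step 4: uniqueness and reversibility.} Now let $\varphi$ be any positive
Lipschitz solution. Define $u$ by \eqref{eq:uF} and put $p:=\varphi(0)$. Since
$\psi(x)=-cx+O(1)$, the function $\varphi$ is bounded, and a Hawkes process exists
by \cite[Theorem~2]{BM}. Let $N$ be any such process. The calculation leading to
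\eqref{eq:telescope} turns \eqref{eq:lik}, on $(0,t]$ and with $X_N(0)=x$, into
\begin{equation}\label{eq:gasdensity}
e^{-pt}z^{|\xi|}e^{-cU(\xi)-cxA(\xi)}\,
\frac{u(xe^{-\beta t}+B_t(\xi))}{u(x)} .
\end{equation}
Let $\pi$ be the law of $X_N(0)$. It has full support in $[0,\infty)$, by
stationarity and the positivity of \eqref{eq:gasdensity}. It has all moments,
because the conditional intensity is bounded. Since $D(y)\ge-p/(\beta y)$, the
function $1/u$ grows at most polynomially. So $\mu(dx):=\pi(dx)/u(x)$ is a finite
measure, and stationarity says that $\mu Q_t=e^{pt}\mu$.

We claim that every bounded continuous $w>0$ with $Q_tw=e^{qt}w$ for all $t$ is a
multiple of $u$. Integration against $\mu$ gives $q=p$. With $r:=w/u$, the process
$r(X_N(t))$ is then an integrable martingale whose marginal law does not depend on
$t$. By the strict Jensen inequality for the square root, $r(X_N(t))=r(X_N(0))$
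a.s. An empty interval $(0,n]$ has positive conditional probability, so
$r(x)=r(xe^{-\beta n})$ for $\pi$-a.e.\ $x$ and every integer $n\ge1$. Let
$n\to\infty$. Continuity and full support give $r\equiv r(0)$, proving the claim.

Taking $w=u_*$ gives $u=u_*$ and identifies $p$ with the eigenvalue of Step 2.
Since $\varphi(x)=p+\beta xu'(x)/u(x)$, this proves uniqueness. Taking $w=v$ from
\eqref{eq:dual} gives $u=v/v(0)$. Integrating \eqref{eq:gasdensity} against $\pi$,
we find that $N$ has on $(0,t]$ the density
\[
\frac{e^{-pt}z^{|\xi|}e^{-cU(\xi)}}{v(0)}
\iint\exp\big\{-c\big(xA(\xi)+yB_t(\xi)+xye^{-\beta t}\big)\big\}\,\mu(dx)\mu(dy).
\]
This is invariant under reflection of $(0,t]$. As $t$ is arbitrary and $N$ is
stationary, $N$ is reversible. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

The argument is a weighted version of the fact that higher autocorrelations
determine a function up to translation \cite{AK}. Rescale so that
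$\varphi(x)=\nu e^x$ and $\wt\varphi(x)=\wt\nu e^x$. Fix a realization for which
Lemma~\ref{lem:energy}(a) and the integrability bounds in its proof hold. Put
\[
\lambda(t):=\varphi(X_N(t)),\quad \wt\lambda(t):=\wt\varphi(Y_N(t)),\quad
f_t(x):=e^{h(t-x)}-1,\quad \wt f_t(x):=e^{\wt h(x-t)}-1 .
\]
Apart from terms involving a single point of $\xi$, the energy $H(\xi\mid N)$
equals
\[
\sum_{i<j}h(|x_i-x_j|)-\int\lambda(t)\Big\{\prod_j(1+f_t(x_j))-1\Big\}\,dt .
\]
The same formula with tildes holds for $\wt H$. Inclusion--exclusion over the
subsets of $\xi$ gives, for $n\ge3$ and a.e.\ $(x_1,\dots,x_n)$,
\begin{equation}\label{eq:auto}
\int\lambda(t)\prod_{j=1}^nf_t(x_j)\,dt
=\int\wt\lambda(t)\prod_{j=1}^n\wt f_t(x_j)\,dt .
\end{equation}

Let $\rho$ and $\wt\rho$ be the images of $\lambda(t)\,dt$ and $\wt\lambda(t)\,dt$
under the continuous maps $t\mapsto f_t$ and $t\mapsto\wt f_t$ into $L^2(\R)$. They
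are carried by a bounded set that does not contain zero. For $g\in C_c(\R)$, the
measures $\langle\cdot,g\rangle^4\rho$ and $\langle\cdot,g\rangle^4\wt\rho$ are
finite. By \eqref{eq:auto}, they give the same integral to every polynomial in the
bounded variables $\langle\cdot,g_i\rangle$, with $g_i\in C_c(\R)$. So they
coincide. Letting $g$ range over a countable dense set gives $\rho=\wt\rho$.

Some $\wt f_t$ therefore equals some $f_s$, which means that $\wt h=h(b-\cdot)$
a.e.\ with $b=s-t$. The equality $\rho=\wt\rho$ also gives \eqref{eq:auto} for $n=2$.
The two-point terms of the energies then show that $h=\wt h$ a.e. Finally, $b>0$
because $h$ is one-sided and nonzero. \qed

\subsection{Proof of Lemma~\ref{lem:jumps}}

Suppose that $a=0$. Choose a continuity point $\ell>0$ of both kernels with
$h(\ell)\ne0$. Subtract \eqref{eq:HH} for $n\delta_\ell$ from \eqref{eq:HH} for
$k\delta_0+n\delta_\ell$. Since $\varphi$, $\wt\varphi$ and $\wt\psi$ are Lipschitz,
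for fixed $k$ we obtain
\[
n\{\psi(kh(\ell))-\psi(0)\}=k\,\wt\psi(n\wt h(\ell))+O(1),\qquad n\to\infty .
\]
Dividing by $n$ shows that $\psi(kh(\ell))$ is affine in $k$. This contradicts the
strict convexity or concavity of $\psi$ far from the origin. So $a\ne0$.

Now fix any $\ell>0$. Apply \eqref{eq:HH} to $\sum_j\delta_{y_j}+\delta_0+\delta_t$
with the $y_j$ in general position, and compare the limits as $t\downarrow\ell$ and
$t\uparrow\ell$. In $H$, only the summand at $t$ can jump. In $\wt H$, only the
summand at $0$ can jump. Hence
\begin{equation}\label{eq:jump}
G\Big(\sum_jh(\ell-y_j)\Big)=\wt G\Big(\sum_j\wt h(y_j)\Big),
\qquad G(x):=\psi(x+h(\ell))-\psi(x+h(\ell-)),
\end{equation}
where $\wt G$ is defined in the same way from $\wt\psi$ and $\wt h$. By continuity,
this holds for all finite lists of $y_j$ outside a fixed countable set, with
repetitions allowed. The empty list and the strict monotonicity of the links show
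that $h$ and $\wt h$ have the same discontinuities in $(0,\infty)$.

Suppose that $\ell$ is one of them. Then $G$ is strictly monotone near each
infinite end of $I_h$. Repeating a single $y$ with $h(\ell-y)\ne0$ shows that
$\wt G$ is not constant. So $\wt\varphi$ is of type (L), and $\wt G$ has the same
monotonicity property.

We claim that the vectors $(h(\ell-y),\wt h(y))$, for $y$ outside the countable
set, lie on one line through the origin. Suppose that two of them, $v$ and $v'$,
are linearly independent. Choose a positive integer combination $w$ of $v$ and $v'$
with both coordinates nonzero. For $e\in\mathbb Zv+\mathbb Zv'$ and all large $k$,
equation \eqref{eq:jump} applies to both $kw$ and $kw+e$. Therefore
\[
G(kw_1+e_1)-G(kw_1)=\wt G(kw_2+e_2)-\wt G(kw_2).
\]
By eventual strict monotonicity, $e_1e_2$ has the same sign for all lattice vectors
$e$ with nonzero coordinates. This is impossible, because a lattice of rank two
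meets every open quadrant. The claim follows.

Neither kernel vanishes a.e., so $\wt h=\kappa h(\ell-\cdot)$ a.e.\ with
$\kappa\ne0$. Negative arguments show that $h$ vanishes on $[\ell,\infty)$. Since
$h(\ell-)\ne0$, we have $\ell=b$. Equation \eqref{eq:endjump} is \eqref{eq:jump} for
the empty list. \qed

\subsection{Proof of Lemma~\ref{lem:collision}}

In case (J), rescale so that $\wt h=h(b-\cdot)$ a.e. Take a past configuration
$\eta=\sum_{j=1}^n\delta_{-s_j}$ with $s_j\in(0,b)$. For small $\eps\ge0$, write
\[
x_\eps:=\sum_jh(s_j+\eps),\qquad G(x):=\psi(x+a)-\psi(x),
\]
and let $\Delta^2f(x):=f(x+2a)-2f(x+a)+f(x)$. We evaluate
\begin{equation}\label{eq:second}
2H(\eta+\delta_0+\delta_\eps)-H(\eta+2\delta_0)-H(\eta+2\delta_\eps)
\end{equation}
in both directions as $\eps\downarrow0$. Error terms are uniform when $n$ is fixed
and the $s_j$ stay in a compact subset of $(0,b)$.

\emph{Step 1: the forward expansion.} The sums in $H$ contribute exactly
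\[
G(x_\eps)-G(x_0)+2\{\psi(x_\eps+h(\eps))-\psi(x_\eps+a)\}.
\]
The integrals contribute the integral over $t$ of
\[
\varphi(X_\eta(t)+2h(t))-2\varphi(X_\eta(t)+h(t)+h(t-\eps))
+\varphi(X_\eta(t)+2h(t-\eps)).
\]
The interval $(0,\eps)$ gives $\eps\Delta^2\varphi(x_0)+o(\eps)$. In case (J), the
interval $(b,b+\eps)$ gives a term independent of $\eta$, because $X_\eta$ vanishes
there. Elsewhere the integrand is $O(|h(t)-h(t-\eps)|^2)$, and the increments of $h$
tend to zero uniformly. Bounded variation gives
$\int|h(t)-h(t-\eps)|\,dt=O(\eps)$, so this part is $o(\eps)$.

\emph{Step 2: the backward expansion.} In $\wt H$, the summands at the two added
points do not depend on $\eta$. The summand at $-s_j$ contributes a second
difference of $\wt\psi$, which is $O(|\wt h(s_j+\eps)-\wt h(s_j)|^2)$. In the
integral, the interval $(0,\eps)$ gives a term independent of $\eta$, because
$Y_\eta$ vanishes there. In case (J), the interval $(-b,-b+\eps)$ gives
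$\eps\Delta^2\wt\varphi(x_0)+o(\eps)$. Indeed, on that interval $Y_\eta(t)\to x_0$,
$\wt h(-t)\to a$ and $\wt h(\eps-t)=0$. The rest of the integral is $o(\eps)$, as
in Step 1.

By \eqref{eq:HH}, the two evaluations of \eqref{eq:second} agree. Hence
\begin{multline}\label{eq:kink}
G(x_\eps)-G(x_0)+2\{\psi(x_\eps+h(\eps))-\psi(x_\eps+a)\}+\eps V(x_0)\\
=C(\eps)+o(\eps)+O\Big(\sum_j|\wt h(s_j+\eps)-\wt h(s_j)|^2\Big).
\end{multline}
Here $C(\eps)$ does not depend on $\eta$. The continuous function $V$ is
$\Delta^2\varphi$ in case (C) and $\Delta^2\varphi-\Delta^2\wt\varphi$ in case (J).

\emph{Step 3: the input determines its derivative.} Call $\eta$ regular if both
kernels are differentiable at every $s_j$. By bounded variation, this excludes
only a null set of lags. For regular $\eta$, equation \eqref{eq:kink} gives
\[
2\{\psi'(x_0+a)+o(1)\}\{h(\eps)-a\}=C(\eps)+O(\eps).
\]
By repeating one lag many times and using (L), we find two regular configurations
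with different values of $\psi'(x_0+a)$. Subtracting their equations gives
$h(\eps)-a=O(\eps)$, and then $C(\eps)=O(\eps)$. Fix a sequence $\eps\downarrow0$
along which $\{h(\eps)-a\}/\eps\to d_1$ and $C(\eps)/\eps\to C_1$.

Since $a\ne0$, condition (L) gives $G'(x)\ne0$ for large $|x|$. For such $x\in I_h$,
define the continuous function
\[
\Theta(x):=\frac{C_1-2d_1\psi'(x+a)-V(x)}{G'(x)} .
\]
Along our sequence, \eqref{eq:kink} now gives
\begin{equation}\label{eq:closure}
(x_\eps-x_0)/\eps\to\Theta(x_0)
\end{equation}
for every regular $\eta$ with $|x_0|$ large.

Fix a regular $\eta_0$ for which $x:=X_{\eta_0}(0)$ is large in absolute value. Let
$\eta=\eta_0+\delta_{-s}$, with $s$ in a compact interval $J\subset(0,b)$. Since
$\wt h$ is continuous near $J$ and has bounded variation, the last error in
\eqref{eq:kink} is $o(\eps)$ in $L^1(J,ds)$. So \eqref{eq:closure} holds for $\eta$
in $L^1(J,ds)$. Subtracting \eqref{eq:closure} for $\eta_0$ yields
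\[
\frac{h(s+\eps)-h(s)}{\eps}\to\Theta(x+h(s))-\Theta(x)\quad\text{in }L^1(J,ds).
\]
The limit is continuous in $s$ and is the distributional derivative of $h$. Thus
$h$ is $C^1$ on $(0,b)$, and
\begin{equation}\label{eq:ode}
h'(s)=\Theta(x+h(s))-\Theta(x),\qquad 0<s<b .
\end{equation}
By continuity, this holds whenever $x$ is a finite sum of values of $h$ on $(0,b)$
and $|x|$ is large.

\emph{Step 4: conclusion.} If $h$ is constant on $(0,b)$, take $\beta=0$. Otherwise
its values on $(0,b)$ include an open interval $W$ that does not contain zero.
Finite sums of elements of $W$ cover a half-line. By \eqref{eq:ode}, for
$y,y'\in W$ the difference $\Theta(x+y)-\Theta(x+y')$ does not depend on $x$ far out
on this half-line. A continuous function all of whose small increments are
translation invariant is affine. So $\Theta$ is affine there, with slope $-\beta$
say. Taking $x$ far enough out in \eqref{eq:ode} gives $h'=-\beta h$ on $(0,b)$.
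\qed

\subsection{Proof of Corollary~\ref{cor:likelihood}}

We use the standard invariance of the entropy rate under reflection, and recall
its proof. Relative entropies are taken with respect to the unit-rate Poisson
process unless stated otherwise. For a stationary process $M$, let $S_M(n)$ be the
relative entropy of its law on $(0,n]$. Let $s_M$ be the expected relative entropy
of its law on $(0,1]$ given its whole past.

By the chain rule, $S_M(n+1)-S_M(n)$ is the expected relative entropy of the law on
$(0,1]$ given the restriction to $(-n,0]$. This is at most $s_M$ by convexity. Its
lower limit is at least $s_M$ by martingale convergence, lower semicontinuity and
Fatou's lemma. Hence $S_M(n)/n\to s_M$. The Poisson law is reflection invariant, so
$S_N=S_{RN}$ and therefore $s_N=s_{RN}$.

Formula \eqref{eq:lik} gives $s_N=1+L(N;\varphi,h)$, which is finite. If
$L(RN;\wt\varphi,\wt h)=-\infty$, there is nothing to prove. Otherwise
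\[
s_{RN}=1+L(RN;\wt\varphi,\wt h)+\mathcal D .
\]
Here $\mathcal D$ is the expected relative entropy of the true conditional law of
$RN$ on $(0,1]$ with respect to the measure with density \eqref{eq:lik} for
$(\wt\varphi,\wt h)$. That measure has mass at most one, so $\mathcal D\ge0$, with
equality only if the two measures agree a.s. By stationarity, equality would make
$RN$ a Hawkes process with pair $(\wt\varphi,\wt h)$. Theorem~\ref{thm:main}
excludes this. \qed

\end{document}
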